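\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{Which networks can coevolving reinforcement-learning agents sustain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the coevolutionary model of Kianercy and Galstyan, $Q$-learning agents choose both partners and actions, and two agents play only if they choose each other. The stable networks reported at low exploration and positive payoffs are unions of stars. We determine what becomes possible in arbitrary finite games. Take a graph without isolated vertices, let every agent divide its attention evenly among its neighbors, and prescribe a positive payoff for each agent. We prove that this configuration is the zero-exploration limit of locally stable rest points of some game, whose payoff matrices may depend on the pair, if and only if no cycle of the graph consists of agents with equal payoffs. Thus every such topology can be sustained, but only forests can be sustained with equal positive payoffs. Moreover, for each $\Delta$ a single symmetric game sustains every graph of maximum degree at most $\Delta$ in which no neighborhood contains another. This holds for every population size $n$ and all positive exploration rates up to order $1/\ln n$. In these games the agents' mixed strategies act as a distributed feedback controller for their links. The games are large and finely tuned, and the stability we prove is local.
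\end{abstract}

\maketitle

\section{Introduction}

In an adaptive network, the links decide who interacts with whom, and the outcomes of the interactions decide which links survive. A main reason to study this loop is the expectation that it supports structures which neither node dynamics nor link dynamics supports alone~\cite{Gross,Pacheco}.

Reinforcement learning gives a simple way to close the loop~\cite{Skyrms}. In the model of Refs.~\cite{GKA,KG}, each agent learns whom to approach and how to act, and is paid only when its approach is reciprocated. The networks found so far are very simple. Kianercy and Galstyan~\cite{KG} studied symmetric two-action games in which playing is better than isolation. They found that without exploration the stable outcomes are unions of stars with pure strategies, and that the uniformly connected network becomes stable only above a critical exploration rate. For an urn model with mutual choice and no actions, Kious and Tarr\`es~\cite{KT}, extending Ref.~\cite{HST}, proved that stable configurations in which everyone has a partner have star-shaped components. The intuition is the same in both models. If two linked agents both have other partners, a little more attention from one draws more attention from the other, and the imbalance grows.

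It is natural to ask whether this instability rules out rich networks in every game. The stability analysis of Ref.~\cite{KG} uses a block-triangular Jacobian, in which a small change of the links does not affect the actions. That form is valid when each agent is indifferent among the actions it uses against each partner separately. An agent with several partners, however, need only be indifferent on average. Its behavior then responds to its links, and the response can offset the instability.

Here we determine what this feedback can achieve, for networks with positive payoffs in which attention is divided evenly among neighbors. If payoff matrices may depend on the pair, there is exactly one obstruction: a cycle of agents who all earn the same. Every graph without isolated vertices is therefore locally stable in some game at arbitrarily low exploration, but cycles require inequality. We also show that the topology need not be built into the game. For each degree bound, one symmetric game played by identical agents sustains all graphs within that bound, of every size, provided no neighborhood contains another. These graphs include large periodic lattices and expanders of large girth.

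The proof treats the game as a controller. The closest earlier work in this respect is that of Toonsi and Shamma~\cite{TS1,TS2}, who use decentralized control theory~\cite{WD} to stabilize mixed equilibria of a given game by adding auxiliary states to the learning rule. Andrade, Frongillo and Piliouras~\cite{AFP} encode general dynamics in replicator equations for matrix games. In our problem the learning rule and the mutual-choice structure are fixed. This forces the Jacobian at zero exploration to have trace zero, so no mode can be damped without exciting another. All eigenvalues must be placed exactly on the imaginary axis, using only signals that travel along links. The tools we borrow are polynomial (deadbeat) feedback design~\cite{Kailath}, operators with a finite speed of propagation~\cite{BV}, and locally unique identifiers from distributed computing~\cite{Linial}.

Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:zero} treats the linearized dynamics without exploration, first for four players and then for $n$. Section~\ref{sec:pos} adds exploration and completes the proofs, and Sec.~\ref{sec:disc} discusses their scope. The constructions are given in the appendices.

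\section{Coevolution of Links and Actions}
\label{sec:model}

There are $n\ge2$ agents, each with a finite set of actions. Agent $x$ approaches $y\neq x$ with probability $c_{xy}$ and uses action $i$ with probability $p_x^i$. If $x$ and $y$ approach each other, $x$ is paid according to a matrix $A_{xy}$. An unreciprocated approach pays zero. The \emph{game} is the collection of these matrices. It is \emph{symmetric} if all agents have the same actions and $A_{xy}=A$ for all pairs. The expected rewards of a link and of an action are
\begin{equation}
r_{xy}=c_{yx}\,p_x^{\top}A_{xy}p_y,\qquad
r_x^i=\sum_y c_{xy}c_{yx}(A_{xy}p_y)_i ,
\label{rewards}
\end{equation}
and the \emph{payoff} of $x$ is $R_x=\sum_yc_{xy}r_{xy}=\sum_ip_x^ir_x^i$.

A state $\omega=(c,p)$ consists of the $2n$ probability vectors $c_x$ and $p_x$. We measure distances between states by the largest $\ell^1$ distance between corresponding vectors. Each such vector $\pi$, with its rewards $r$, obeys the replicator equation of Boltzmann $Q$-learning~\cite{Sato},
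\begin{equation}
\frac{\dot\pi_a}{\pi_a}=r_a-\sum_b\pi_br_b+T\sum_b\pi_b\ln\frac{\pi_b}{\pi_a},
\label{rep}
\end{equation}
where $T$ is the exploration rate. These are Eqs.~(7) and (8) of Ref.~\cite{KG}.

\subsection{Stable outcomes}

We call $\omega^*$ a \emph{stable outcome} of a game if, for all sufficiently small $T>0$, Eq.~(\ref{rep}) has a locally exponentially stable interior rest point $\omega^T$, and $\omega^T\to\omega^*$ as $T\to0$. The game does not depend on $T$.

The \emph{network} of a state is the graph of pairs with $c_{xy}c_{yx}>0$. For a graph $G$, write $\partial x$ for the set of neighbors of $x$ and $d_x=|\partial x|$. A state has \emph{even links on $G$} if $c_{xy}=1/d_x$ for $y\in\partial x$. The graph is \emph{stiff} if $\partial x\subseteq\partial x'$ implies $x=x'$.

\begin{theorem}
\label{thm:char}
Let $G$ be a graph without isolated vertices, and let $R_x>0$ be given for each vertex. Some game has a stable outcome with even links on $G$ and payoffs $(R_x)$ if and only if $G$ has no cycle on which $R_x$ is constant. If this condition holds and $G$ is stiff, the game can be chosen symmetric.
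\end{theorem}

In particular, the least number of distinct positive payoffs with which even links on $G$ can be sustained is the vertex arboricity of $G$, the least number of induced forests that partition its vertices.

\begin{corollary}
(a) The networks of stable outcomes in which all agents earn the same positive payoff, taken over all games and all link weights, are exactly the forests without isolated vertices.
(b) The uniform network $c_{xy}=1/(n-1)$ is a stable outcome of a symmetric game, with prescribed positive payoffs, if and only if no three of these payoffs are equal.
\end{corollary}

The second theorem removes the dependence of the game on the graph and on the population size.

\begin{theorem}
\label{thm:univ}
For every $\Delta\geq2$ there are a symmetric game $A_\Delta$ and constants $\kappa,C,\nu>0$ with the following property. For every stiff graph $G$ of maximum degree at most $\Delta$, on any number $n\geq2$ of vertices, $A_\Delta$ has a stable outcome $\omega^*$ with even links on $G$ and all payoffs at least $1$.

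More precisely, let $0<T\le\kappa/\ln n$, and let the entries of every $A_{xy}$ differ from those of $A_\Delta$ by at most $\varepsilon\le\kappa T^{2\nu}$. Then Eq.~(\ref{rep}) has an interior rest point within distance $CT^{-\nu}(\varepsilon+e^{-1/(2T)})$ of $\omega^*$, all of whose eigenvalues have real part less than $-T/2$.
\end{theorem}

Stiff graphs include complete graphs, periodic square lattices with sides at least five, and all graphs of minimum degree at least two without four-cycles. Any graph becomes stiff when a triangle is attached at each vertex. The range of $T$ in Theorem~\ref{thm:univ} has the best possible order: at any interior rest point, $c_{xy}\le e^{2a/T}/(n-1)$, where $a$ is the largest absolute payoff entry.

\subsection{Linearization}

For each probability vector write $\pi_a\propto e^{q_a}$. In the interior, Eq.~(\ref{rep}) is the image of the score dynamics
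\begin{equation}
\dot q=r-Tq .
\label{score}
\end{equation}
The Jacobian of Eq.~(\ref{score}) is $M-T$, where
\begin{equation}
M=\frac{\partial r}{\partial\omega}\,\Sigma,\qquad
\Sigma=\bigoplus_\pi\big(\diag\pi-\pi\pi^{\top}\big).
\end{equation}
At an interior rest point, the eigenvalues of $M-T$ are those of Eq.~(\ref{rep}) together with $2n$ copies of $-T$. The matrix $M$ is a continuous function of the state, including on the boundary. The rewards attached to a vector $\pi$ do not depend on $\pi$ itself, so $\tr M=0$, as is well known for multipopulation replicator equations~\cite{HS}.

The matrix $M$ annihilates every vector that is constant on the support of each $\pi$. We write $\bar M$ for the map induced on the quotient by these vectors. It describes perturbations of the options in use, and it has the same nonzero eigenvalues as $M$. If $\bar M^j=0$, then $M^{j+1}=0$.

\section{The Limit of No Exploration}
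\label{sec:zero}

\subsection{A four-player game}

The smallest tree that is not a star is the path $1$--$2$--$3$--$4$. Give agents $2$ and $3$ the actions $s_2,s_3\in\{\pm1\}$, and give the end agents one action each. Let $A_{12}=A_{43}=2$ and
\begin{equation*}
A_{21}=1-2s_2,\quad A_{23}=2+4s_2-48s_3+20s_2s_3,\quad
A_{32}=2+4s_3,\quad A_{34}=1-2s_3 .
\end{equation*}
The remaining payoffs are arbitrary. With even links and uniformly mixed actions, every option in use earns $1$ and every unused link earns $0$.

Put $c_{23}=(1+\xi_2)/2$ and $c_{32}=(1+\xi_3)/2$, and let $\theta_x$ be the mean of $s_x$. In the coordinates $(\xi_2,\theta_2,\xi_3,\theta_3)$,
\begin{equation*}
\bar M=\begin{pmatrix}0&2&1/2&-12\\2&0&1&5\\1/2&0&0&2\\1&0&2&0\end{pmatrix},
\qquad \det(\lambda-\bar M)=\lambda^4+\tfrac{15}{4}\lambda^2+2 .
\end{equation*}
With the actions frozen, the eigenvalues would be $\pm1/2$ and the path would be unstable. With the actions free, all four eigenvalues are imaginary. By Lemma~\ref{lem:persist} below, the path is a stable outcome. The example lies outside the class analyzed in Ref.~\cite{KG}, because its payoffs depend on the pair.

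\subsection{$n$-player games: obstructions}

\begin{proposition}
\label{prop:obs}
In any game, let $\omega^*$ be a limit of Lyapunov stable interior rest points along a sequence $T\to0$, and suppose that all payoffs at $\omega^*$ are positive.
\begin{enumerate}
\item[(i)] If the links are even, the network has no cycle on which the payoff is constant.
\item[(ii)] For any link weights, a connected component on which the payoff is constant is a tree.
\item[(iii)] If $c_{xy}<1/2$ for all $x,y$, then some payoff matrix has a negative entry.
\end{enumerate}
\end{proposition}

\begin{proof}
At an interior rest point, $r_a-r_b=T\ln(\pi_a/\pi_b)$. Hence at $\omega^*$ every option used by $x$ earns $R_x$. In particular, $c_{xy}>0$ implies $r_{xy}>0$ and so $c_{yx}>0$. Along the sequence, the eigenvalues of $M$ have real part at most $T$, so at $\omega^*$ they have real part at most zero. Since $\tr M=0$, they all lie on the imaginary axis.

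Suppose that a nonzero vector $(\xi_{xy})$ on the directed links of one component satisfies
\begin{equation}
\sum_yc_{xy}\xi_{xy}=0\ \text{ for all }x,\qquad
\xi_{xy}+\xi_{yx}=b\ \text{ on every link of the component},
\label{neutral}
\end{equation}
for some constant $b$. Suppose also that $\xi_{xy}\ne0$ only when $R_x$ equals a fixed value $\alpha$. Perturb the link scores by $\xi$. To first order $\delta c_{xy}=c_{xy}\xi_{xy}$, and for the options in use in that component
\begin{equation*}
\delta r_x^i=bR_x,\qquad \delta r_{xy}=R_x\xi_{yx}=bR_x-\alpha\,\xi_{xy}.
\end{equation*}
Constants vanish in the quotient. Hence $-\alpha<0$ is an eigenvalue of $\bar M$, a contradiction.

For (i), take $\xi=1$ along the cycle, $\xi=-1$ against it, and $\xi=0$ elsewhere. For (ii), let the component have $k$ agents and $l$ links. With $b$ free, Eq.~(\ref{neutral}) imposes at most $k+l-1$ linear conditions on $2l$ unknowns. It has a nonzero solution if $l\ge k$.

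For (iii), split $M$ into blocks by agent. The rewards of $x$ form the gradient of $R_x=\sum_y(c_{xy}p_x)^{\top}A_{xy}(c_{yx}p_y)$ with respect to $(c_x,p_x)$. Thus $M_{xx}$ is a symmetric matrix times the positive semidefinite block $\Sigma_x$, and $\tr M_{xx}^2\ge0$. For $x\neq y$ we have $M_{xy}=J_{xy}^{\top}A_{xy}J_{yx}\Sigma_y$, where $J_{xy}$ is the derivative of $c_{xy}p_x$ with respect to $(c_x,p_x)$. Therefore
\begin{equation*}
\tr(M_{xy}M_{yx})=\tr(A_{xy}S_{yx}A_{yx}S_{xy}),\qquad
S_{xy}=J_{xy}\Sigma_xJ_{xy}^{\top}=c_{xy}^2\diag p_x+c_{xy}(1-2c_{xy})p_xp_x^{\top}.
\end{equation*}
This trace vanishes off the network. If all payoff entries are nonnegative, then on a link it is at least $(1-2c_{xy})(1-2c_{yx})R_xR_y>0$. This gives $\tr M^2>0$, which is impossible for an imaginary spectrum.
\end{proof}

The obstruction in (i) has a simple meaning. If all agents on a cycle shift attention in the same direction around it, no pair meets more or less often, to first order. The actions respond only to meeting rates, so they cannot detect the shift. When the payoffs are equal, the shift decays at the same rate everywhere and stays undetected. Since the trace is zero, some other mode must grow. When the payoffs differ, the shift decays unevenly and becomes visible.

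\subsection{$n$-player games: actions as feedback}

We now construct games for a given graph $G$ without isolated vertices and given payoffs $R_x>0$. Let $H_x$ be the space of vectors $(\xi_{xy})_{y\in\partial x}$ with sum zero. Let $P_x$ be the orthogonal projection of $\mathbb R^{\partial x}$ onto $H_x$, and put $H=\bigoplus_xH_x$. Define operators on $H$ by
\begin{equation}
(L\xi)_x=P_x(\xi_{yx})_{y\in\partial x},\qquad N=I+L,\qquad (R\xi)_x=R_x\xi_x .
\end{equation}
For a link perturbation $\xi$, the vector $(N\xi)_x$ records how the meetings of $x$ are redistributed among its partners.

Give agent $x$ a Euclidean space $\V_x$. Its actions are the vertices $s$ of a regular simplex in $\V_x$, scaled so that the uniform distribution on them has mean zero and identity covariance. If $\V_x=0$, there is one action. Every interior mixed strategy has the form $p_x(s)\propto e^{\langle\theta_x,s\rangle}$ for a unique $\theta_x\in\V_x$, and its mean is $\theta_x+O(|\theta_x|^2)$.

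Choose linear maps $B_x:H_x\to\V_x$ and $D_{xy}:\V_y\to\V_x$, and vectors $g_{xy}\in\V_y$. For $y\in\partial x$ put
\begin{equation}
A_{xy}(s,s')=d_y\Big[R_x+d_x(B_x^{\top}s)_y+\langle g_{xy},s'\rangle+d_x\langle s,D_{xy}s'\rangle\Big].
\label{game}
\end{equation}
The matrices of non-neighbors are arbitrary.

Let $\omega^*$ have even links on $G$ and uniformly mixed actions. Every link of $x$ in $G$ earns $R_x$, and every other link earns zero. Every action of $x$ earns $R_x$, because the entries of $B_x^{\top}s$ sum to zero. Differentiating Eq.~(\ref{rewards}) and discarding constants shows that $\bar M$ is the matrix of the system
\begin{equation}
\begin{aligned}
\dot\xi_x&=R_x(L\xi)_x+d_xB_x^{\top}\theta_x+P_x\big(\langle g_{xy},\theta_y\rangle\big)_{y\in\partial x},\\
\dot\theta_x&=B_x(N\xi)_x+\sum_{y\in\partial x}D_{xy}\theta_y .
\end{aligned}
\label{circuit}
\end{equation}
The actions thus form a linear controller for the links, with three restrictions. They observe only $N\xi$. The action variables of an agent cannot drive one another. Finally, whatever an agent senses through $B_x$ is fed back to its own links through $B_x^{\top}$, with a destabilizing sign.

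\begin{proposition}
\label{prop:nil}
(a) If $G$ has no cycle of constant payoff, then $\V_x,B_x,D_{xy},g_{xy}$ can be chosen so that $\bar M$ is nilpotent.

(b) Suppose that $G$ has maximum degree at most $\Delta$, that $R_x\in\{1,\dots,\Delta^2+1\}$, and that distinct agents within distance two have different payoffs. Then the nilpotency index can be bounded in terms of $\Delta$ alone. Moreover, the data $\V_x$, $B_x$ and $(D_{xy},g_{xy})_{y\in\partial x}$ can be chosen separately for each $x$, using only the neighbor lists and payoffs of the agents within a distance $h=h(\Delta)$ of $x$.
\end{proposition}

The proof occupies Appendices~\ref{app:real} and~\ref{app:synth}. The first describes a class of feedback laws that Eq.~(\ref{circuit}) can implement, and the second constructs a law in that class. The link variables are ordered, and each is given an input that cancels the echo of its own perturbation through the earlier ones. The absence of cycles of constant payoff is what allows this echo to be computed from $N\xi$.

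\section{Positive Exploration Rates}
\label{sec:pos}

Exploration shifts the spectrum by $-T$, but it also activates the unused links and actions. The next lemma shows that the second effect is negligible. Operator norms refer to the maximum norm on scores.

\begin{lemma}
\label{lem:persist}
Let $\omega^*$ be a state in which every probability vector is uniform on its support. Suppose that the options used by $x$ earn $R_x$ and that its other options earn at most $R_x-\delta$, where $\delta>0$. Suppose also that, for some $\nu\geq1$,
\begin{equation}
\|(\lambda-M)^{-1}\|\le C_0T^{-\nu}\qquad\text{whenever }0<T\le1,\ \operatorname{Re}\lambda\ge T/2 .
\label{resolvent}
\end{equation}
Then there is a constant $C_1$, depending only on $C_0$, the largest absolute payoff entry and the largest number of actions, with the following property. Let $0<T\le1$, change the payoff entries by at most $\varepsilon$, and assume
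\begin{equation*}
\eta:=\varepsilon+ne^{-\delta/T}\le T^{2\nu}/C_1 .
\end{equation*}
Then there is an interior rest point within $C_1T^{-\nu}\eta$ of $\omega^*$ whose eigenvalues have real part less than $-T/2$.
\end{lemma}

\begin{proof}
Let $r^*$ be the unperturbed rewards at $\omega^*$, and write $q=r^*/T+w$. Equation~(\ref{score}) becomes $\dot w=f(w)-Tw$, where $f=r-r^*$. Define $\bar f$ in the same way, but with the unperturbed payoffs and with each probability vector conditioned on its support in $\omega^*$. Then $\bar f$ does not depend on $T$, $\bar f(0)=0$, and $\bar f'(0)=M$.

The rewards~(\ref{rewards}) come from a trilinear map whose norm is at most the largest absolute payoff entry. The map from scores to probabilities has first and second derivatives bounded by absolute constants, from $\ell^\infty$ to $\ell^1$. Hence $\bar f'$ and $\bar f''$ are bounded independently of $n$.

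For $\|w\|\le1$, each unused option has probability at most $e^{2-\delta/T}$. Conditioning therefore changes each $\pi$, and its derivative $\diag\pi-\pi\pi^{\top}$, by $O(ne^{-\delta/T})$. It follows that $f(w)=Mw+\varphi(w)$, where
\begin{equation*}
\|\varphi(0)\|\le C_2\eta,\qquad \|\varphi'(w)\|\le C_2(\eta+\|w\|)\quad\text{for }\|w\|\le1 .
\end{equation*}
Here $C_2\ge\max(1,C_0)$ depends only on the quantities listed in the statement.

Put $\sigma=2C_2^2T^{-\nu}\eta$. If $C_1$ is large, then $\sigma\le1$ and $C_2^2T^{-\nu}(\eta+\sigma)\le1/2$. The map $w\mapsto(T-M)^{-1}\varphi(w)$ is then a contraction of the ball of radius $\sigma$. Its fixed point $w$ gives a rest point within $O(\sigma+\eta)$ of $\omega^*$. For $\operatorname{Re}\lambda\ge T/2$ we have $\|(\lambda-M)^{-1}\varphi'(w)\|\le1/2$, so $\lambda$ is not an eigenvalue of $f'(w)$. The Jacobian is $f'(w)-T$, which proves the claim.
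\end{proof}

Any fixed matrix with imaginary spectrum satisfies Eq.~(\ref{resolvent}) for some $C_0$ and $\nu$, as its Jordan form shows.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Necessity is Proposition~\ref{prop:obs}(i). Sufficiency follows from Proposition~\ref{prop:nil}(a) and Lemma~\ref{lem:persist}, with $\varepsilon=0$ and $\delta=\min_xR_x$.

Now let $G$ be stiff. Take the disjoint union of the agents' action sets as the common action set. On the block $(x,y)$ let $A$ equal $A_{xy}$ if $y\in\partial x$, and a large negative constant otherwise. In $\omega^*$, let each agent mix uniformly over its own block. This leaves $\bar M$ unchanged.

If $x$ uses an action from the block of $x'\ne x$, it is penalized in every meeting with an agent of $\partial x\setminus\partial x'$. This set is nonempty by stiffness. For a large enough penalty the action earns at most zero, and Lemma~\ref{lem:persist} applies again.
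\end{proof}

The corollary follows from Theorem~\ref{thm:char} and Proposition~\ref{prop:obs}(ii). Some restriction on $G$ is needed in the symmetric case. For example, with even links, two leaves attached to the same agent can imitate each other, so they must earn the same.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Each agent has at most $\Delta^2$ others within distance two, so greedy coloring gives payoffs as in Proposition~\ref{prop:nil}(b). Appendix~\ref{app:types} merges the resulting games, for all $G$, into one finite symmetric game $A_\Delta$. In that game $\bar M$ is unchanged and every unused option earns at most zero, so we can take $\delta=1$.

We have $M^\nu=0$, and both $\nu$ and a bound for $\|M\|$ depend only on $\Delta$. The finite series $(\lambda-M)^{-1}=\sum_{j<\nu}\lambda^{-j-1}M^j$ gives Eq.~(\ref{resolvent}) uniformly in $G$.

If $T\le\kappa/\ln n$ and $\kappa\le1/2$, then $ne^{-1/T}\le e^{-1/(2T)}$ and $T\le\kappa/\ln2$. For small enough $\kappa$, the condition $\eta\le T^{2\nu}/C_1$ therefore holds throughout the stated range. Lemma~\ref{lem:persist} completes the proof.
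\end{proof}

\section{Discussion}
\label{sec:disc}

Mutual choice and reinforcement do not by themselves force a stable network to consist of stars. An agent who uses one mixed strategy with several partners changes its behavior when its meetings are redistributed. In a suitable game this response cancels every linear instability of the links. The mechanism rests on the factorization of strategies assumed in Ref.~\cite{KG}, whose consequences the authors left for further study.

Two restrictions hold in every game when payoffs are positive. A connected stable network with a cycle must have unequal payoffs. Also, if everyone gives each partner less than half of their attention, some outcome of the game must be worse than not playing.

Our results describe what can be sustained, and do not say what emerges from typical initial conditions. We have not estimated basins of attraction. At $T=0$ itself we prove only that the linearization on the options in use has an imaginary spectrum. The tolerance to payoff errors in Theorem~\ref{thm:univ} is uniform in $G$ and $n$, but shrinks as a power of $T$. We do not know whether a non-star network with positive payoffs can be a stable outcome throughout an open set of games. It also remains to find the exact criterion for uneven link weights, and the least number of actions needed in Theorem~\ref{thm:univ}, for which our construction uses a very large number.

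\appendix

\section{Feedback Laws That a Game Can Implement}
\label{app:real}

For $\xi,\xi'\in H$ we have $\langle\xi',L\xi\rangle=\sum_{x,y}\xi'_{xy}\xi_{yx}$. Thus $L$ is symmetric, and
\begin{equation}
\langle\xi,N\xi\rangle=\sum_{\{x,y\}\in G}(\xi_{xy}+\xi_{yx})^2 .
\label{form}
\end{equation}
So $\ker N$ consists of the \emph{circulations}, the vectors of $H$ with $\xi_{xy}=-\xi_{yx}$. The links carrying a nonzero circulation form a subgraph with no vertex of degree one, and hence contain a cycle.

Let $L_{xy}:H_y\to H_x$ denote the blocks of $L$. They vanish unless $y\in\partial x$. In that case $L_{xy}\xi_y=\xi_{yx}P_xe_y$, where $e_y$ is the coordinate vector of $y$. Put
\begin{equation*}
E_x=\sum_y\ran L_{xy},\qquad E=\bigoplus_xE_x,\qquad \Omega_x=\sum_yL_{xy}L_{xy}^{\top}.
\end{equation*}
Then $\Omega=\bigoplus_x\Omega_x$ is the block-diagonal part of $L^2$, and it is positive definite on $E$. Since $L$ is symmetric and maps $H$ into $E$, it vanishes on $E^\perp$. Our choices will make $\bar M$ vanish on $E^\perp$ and preserve $E\oplus\bigoplus_x\V_x$. From now on all link operators act on $E$.

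Let $z$ be an indeterminate, which plays the role of integration in time. Consider a polynomial $K(z)=\sum_{j=1}^Jz^jK^{(j)}$ with blocks $K^{(j)}_{xv}:E_v\to E_x$. Call it \emph{admissible} if
\begin{enumerate}
\item[(K1)] $K^{(1)}_{xx}=\Omega_x$;
\item[(K2)] $K^{(j)}_{xv}=0$ when $\dist(x,v)>j$;
\item[(K3)] when $\dist(x,v)=j$, the range of $K^{(j)}_{xv}$ lies in the sum of the spaces $\ran L_{xy}$ with $\dist(y,v)=j-1$.
\end{enumerate}

\begin{lemma}
\label{lem:real}
For every admissible $K$ there is a game of the form~(\ref{game}) such that
\begin{equation}
\det(I-z\bar M)=\det U(z),\qquad U=I-zRL-zKN .
\label{U}
\end{equation}
If $U^{-1}$ is a polynomial, then $\bar M$ is nilpotent, with index bounded in terms of $J$ and $\deg U^{-1}$.
\end{lemma}

\begin{proof}
We take $\V_x$ to be an orthogonal sum of registers. For each walk $\gamma$ with at most $J$ vertices, starting at some $v$ and ending at $x$, there is a register $\theta_\gamma\in E_v$. There is one further register $a_x\in E_x$.

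Let $\beta_x=(\Omega_x/(2d_x))^{1/2}$, which is invertible on $E_x$ and zero on its orthogonal complement in $H_x$. Let $B_x$ act as $\beta_x$ into each of the registers $\theta_{(x)}$ and $a_x$, and as zero into the others. Write $o=N\xi$. We can choose $D_{xy}$ and $g_{xy}$ so that Eq.~(\ref{circuit}) reads
\begin{gather*}
\dot\theta_{(x)}=\beta_xo_x,\qquad \dot\theta_{(\gamma,x)}=\theta_\gamma,\qquad
\dot a_x=\beta_xo_x+\sum_\gamma D_{x\gamma}\theta_\gamma,\\
\dot\xi_x=R_x(L\xi)_x+d_x\beta_x(\theta_{(x)}+a_x)+\sum_\gamma C_{x\gamma}\theta_\gamma .
\end{gather*}
Here $\gamma$ runs over walks ending at a neighbor $y$ of $x$. The map $D_{x\gamma}$ into $E_x$ is arbitrary, and so is the map $C_{x\gamma}$ into $\ran L_{xy}$.

The registers drive one another along chains of at most $J$ steps. Their diagonal block of $I-z\bar M$ therefore has determinant one and an inverse of degree at most $J$. Eliminating them gives $\theta_\gamma=z^{|\gamma|}\beta_vo_v$, where $|\gamma|$ is the number of vertices of $\gamma$ and $v$ is its first vertex. The input to $\xi_x$ becomes
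\begin{equation*}
z\,\Omega_xo_x+\sum_\gamma\big(z^{|\gamma|+1}d_x\beta_xD_{x\gamma}+z^{|\gamma|}C_{x\gamma}\big)\beta_vo_v .
\end{equation*}
We make this equal to $(Ko)_x$. The first term supplies (K1). Consider any other block $K^{(j)}_{xv}$, and let $d=\dist(x,v)\le j$. A walk can always be lengthened by two steps, so one of the following cases applies.
\begin{itemize}
\item If $j-d$ is odd, then $j\ge2$ and there is a walk of $j-1$ steps from $v$ to $x$. Delete its last vertex to obtain $\gamma$, and use $D_{x\gamma}$.
\item If $j-d$ is even and positive, there is a walk with $j$ vertices from $v$ to every neighbor of $x$. Use the corresponding maps $C_{x\gamma}$, whose permitted ranges span $E_x$.
\item If $j=d$, use the maps $C_{x\gamma}$ of shortest paths from $v$ to the neighbors specified in (K3).
\end{itemize}
The Schur complement of the register block is now $U$, which proves Eq.~(\ref{U}). If $U^{-1}$ is a polynomial, the block inversion formula shows that $(I-z\bar M)^{-1}=\sum_jz^j\bar M^j$ is a polynomial of degree at most $\deg U^{-1}+2J+2$.
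\end{proof}

\section{Construction of the Feedback}
\label{app:synth}

An operator on $E$ has \emph{reach} at most $j$ if its $(x,v)$ block vanishes whenever $\dist(x,v)>j$. Let $\A$ be the set of operator polynomials in $z$ whose coefficient of $z^j$ has reach at most $j$, for every $j$. It is an algebra containing $z$, $zL$, $zN$ and all block-diagonal operators.

A \emph{schedule} consists of the following data.
\begin{enumerate}
\item[(S1)] An ordered partition of the agents into groups. The members of a group have equal payoffs and are at mutual distance at least three.
\item[(S2)] A decomposition $E=E^1\oplus\dots\oplus E^m$ with block-diagonal projections $\Pi^k$, which refines the decomposition by groups and respects their order. We write $\alpha_k$ for the payoff of the group containing $E^k$.
\item[(S3)] For each $k$ and each payoff value $\alpha$, an operator $V_{k\alpha}$ of reach at most a fixed $\rho$, such that $V_{k\alpha}N$ is the identity on
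\begin{equation*}
W_{k\alpha}=E^k\oplus\bigoplus_{j<k,\ \alpha_j=\alpha}E^j .
\end{equation*}
\end{enumerate}

\begin{lemma}
\label{lem:synth}
Given a schedule, there is an admissible $K$ with $\det U\equiv1$. The degrees of $K$ and $U^{-1}$ are bounded in terms of $m$, $\rho$ and the number of payoff values.
\end{lemma}

\begin{proof}
Put $\Lambda=I+zR$ and
\begin{equation*}
F=zRL+z^2(\Omega-L)N\in\A .
\end{equation*}
Let $\Pi_X$ be the projection onto the agents of a group $X$. By (S1), $\Pi_XL\Pi_X=0$ and $\Pi_XL^2\Pi_X=\Omega\Pi_X$. Hence
\begin{equation}
\Pi_XF\,\Pi_X=0 .
\label{noself}
\end{equation}
For each payoff value $\alpha$, let $\Gamma_\alpha$ be the projection onto the agents with that payoff, and define
\begin{equation*}
\phi_\alpha(z)=(-\alpha z)^{\rho+2}\prod_{\alpha'\ne\alpha}\frac{1+\alpha'z}{1-\alpha'/\alpha},
\end{equation*}
where the product runs over the other payoff values. Since $\phi_\alpha(-1/\alpha)=1$, the operator $(1-\phi_\alpha)\Gamma_\alpha\Lambda^{-1}$ is a block-diagonal polynomial with constant term $\Gamma_\alpha$. The operator $\phi_\alpha(I-\Gamma_\alpha)\Lambda^{-1}$ is a block-diagonal polynomial divisible by $z^{\rho+2}$.

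\emph{Definition of $K$.} Write $\Pi^{<k}=\sum_{j<k}\Pi^j$ and $Y_{<k}=\sum_{j<k}Y_j$. For $k=1,\dots,m$ define recursively
\begin{align}
\Theta_k&=-\sum_\alpha(1-\phi_\alpha)\Gamma_\alpha\Lambda^{-1}Y_{<k}
+\sum_\alpha\phi_\alpha\Gamma_\alpha\Pi^{<k}V_{k\alpha}\big[I+N(I-\Gamma_\alpha)\Lambda^{-1}Y_{<k}\big],
\label{Theta}\\
Y_k&=\Pi^k\big[-zR-z^2(\Omega-L)+F\Theta_k\big].
\label{Y}
\end{align}
Assume that $Y_{<k}\in z\A$. The first term of Eq.~(\ref{Theta}) equals $-Y_{<k}$ modulo $z^2\A$. The second lies in $z^2\A$, because $z^\rho V_{k\alpha}\in\A$ and $N\,z\A\subseteq\A$. By induction, for all $k$,
\begin{equation}
\Theta_k=-Y_{<k}+z^2Z_k\ \text{ with }Z_k\in\A,\qquad Y_k\in z\A .
\label{lead}
\end{equation}
We set
\begin{equation}
K=z(\Omega-L)-z^{-1}\sum_k\Pi^kF\Theta_k .
\label{K}
\end{equation}
Using $N=I+L$, the $k$th block row of $U$ can be written in two ways:
\begin{equation}
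\Pi^kU=\Pi^k(I-F+F\Theta_kN)=\Lambda\Pi^k+Y_kN .
\label{row}
\end{equation}

\emph{The determinant.} Fix $z$ such that $\Lambda$ is invertible. Let $\xi\in E^1\oplus\dots\oplus E^k$ satisfy $\Pi^{<k}U\xi=0$, and put $\xi'=\Pi^{<k}\xi$. The second form in Eq.~(\ref{row}) gives $\xi'=-\Lambda^{-1}Y_{<k}N\xi$.

The square bracket in Eq.~(\ref{Theta}) therefore maps $N\xi$ to $N(\Pi^k\xi+\Gamma_\alpha\xi')$. The vector $\Pi^k\xi+\Gamma_\alpha\xi'$ lies in $W_{k\alpha}$, so (S3) yields
\begin{equation*}
\Theta_kN\xi=\sum_\alpha(1-\phi_\alpha)\Gamma_\alpha\xi'+\sum_\alpha\phi_\alpha\Gamma_\alpha\xi'=\xi' .
\end{equation*}
The first form in Eq.~(\ref{row}), together with Eq.~(\ref{noself}), now gives
\begin{equation*}
\Pi^kU\xi=\Pi^k\xi-\Pi^kF\,\Pi^k\xi=\Pi^k\xi .
\end{equation*}
By induction on $k$, every pivot in the block Gaussian elimination of $U$ is the identity. Thus $U$ is a product of a lower and an upper block-unitriangular matrix, and $\det U\equiv1$. The elimination involves no division, and neither does the inversion of the two factors. This bounds $\deg U^{-1}$ in terms of $m$ and $\deg K$. The recursion~(\ref{Theta})--(\ref{Y}) bounds $\deg K$.

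\emph{Admissibility.} For a group $X$, let $Y_{<X}$ be the sum of the $Y_j$ belonging to earlier groups. If $E^k$ belongs to $X$, then Eq.~(\ref{noself}) gives $\Pi^kFY_{<k}=\Pi^kFY_{<X}$. Substituting Eq.~(\ref{lead}) into Eq.~(\ref{K}), we obtain
\begin{equation*}
\Pi_XK=z\,\Pi_X\Omega
+\Pi_X\big[-zL+RLY_{<X}-L(zN)Y_{<X}\big]
+\Pi_X\Big[\Omega(zN)Y_{<X}-z\sum_k\Pi^kFZ_k\Big].
\end{equation*}
Up to a scalar factor for each agent, every term in the first bracket has the form $LZ$ with $Z\in z\A$. Its blocks are $\sum_yL_{xy}Z^{(j)}_{yv}$, and $Z^{(j)}_{yv}=0$ unless $\dist(y,v)\le j-1$. These terms satisfy (K2) and (K3), and contribute nothing to $K^{(1)}_{xx}$.

The second bracket lies in $z\A$ and is divisible by $z^2$. It contributes neither to $K^{(1)}$ nor to the blocks with $\dist(x,v)\ge j$. Hence $K$ is admissible.
\end{proof}

By Lemmas~\ref{lem:real} and~\ref{lem:synth}, it remains to find schedules.

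\begin{proof}[Proof of Proposition~\ref{prop:nil}(a)]
The components of $G$ can be treated separately, so assume that $G$ is connected and let $\rho$ be its diameter. Then (S3) only requires that $W_{k\alpha}$ contain no nonzero circulation. Let the groups be single agents. List first the agents that have no neighbor with the same payoff, and then the rest.

Fix $x$ with $E_x\ne0$ and a payoff value $\alpha\ne R_x$. Consider the circulations supported on $x$ and on the earlier agents with payoff $\alpha$. Their components $\xi_x$ form a subspace $E_{x\alpha}$ of $E_x$. We claim that it is a proper subspace.

If $x$ is in the first part of the list, then those earlier agents are pairwise nonadjacent. Together with $x$ they span no cycle, so $E_{x\alpha}=0$. Otherwise $x$ has a neighbor $y$ with $R_y=R_x\neq\alpha$, and every such circulation has $\xi_{xy}=-\xi_{yx}=0$. But $E_x\neq 0$ implies that $d_x\ge2$ and that $E_x$ contains some vector $P_xe_{y'}$. The $y$-coordinate of this vector is $\delta_{yy'}-1/d_x\ne0$. This proves the claim.

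Choose a basis of $E_x$ whose vectors avoid the finitely many subspaces $E_{x\alpha}$, and let the spaces $E^k$ be the lines spanned by these vectors. Let $\xi\in W_{k\alpha}$ be a circulation, where $E^k\subseteq E_x$. If $\alpha\ne R_x$, then $\xi_x\in E^k\cap E_{x\alpha}=0$. So in every case $\xi$ is supported on the agents with payoff $\alpha$. They span no cycle, and therefore $\xi=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nil}(b)]
Take $m=\Delta^2+1$, and regard all of $1,\dots,m$ as payoff values, whether or not they occur. Let the $k$th group consist of the agents with payoff $k$, and let $E^k$ be the sum of their spaces $E_x$.

Each $W=W_{k\alpha}$ involves at most two groups. An agent has at most one neighbor in each group, so these groups span a matching. Let $\Pi_W$ be the orthogonal projection onto $W$. By Eq.~(\ref{form}), $\Pi_WN\Pi_W$ is positive definite on $W$. It is also a direct sum of blocks on single agents and matched pairs. Hence $V_{k\alpha}=(\Pi_WN\Pi_W)^{-1}\Pi_W$ satisfies (S3) with $\rho=1$. All degrees, and thus the nilpotency index, are bounded in terms of $\Delta$.

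Equations~(\ref{Theta}), (\ref{Y}) and (\ref{K}) express $K$ by one finite formula, the same for all graphs, in the operators $L$, $\Omega$, $\Pi^k$ and $V_{k\alpha}$. Each of these has reach at most one, and its blocks are determined by a bounded neighborhood. In Lemma~\ref{lem:real}, use the same $J$ for all graphs. The choices made there for $x$ involve only the blocks $K^{(j)}_{xv}$ and the data attached to walks of bounded length near $x$. They are independent of the choices made for other agents. This gives the radius $h(\Delta)$.
\end{proof}

\section{One Game for All Stiff Graphs of Bounded Degree}
\label{app:types}

Fix $\Delta$, and let $h\ge2$ be as in Proposition~\ref{prop:nil}(b). A \emph{labeled graph} is a graph with payoffs as in that proposition, in which each agent also has an identifier, and distinct agents within distance $2h+2$ have different identifiers. By greedy coloring, a fixed finite set of identifiers, depending only on $\Delta$, suffices for every such graph.

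The \emph{record} of an agent consists of its identifier, its payoff and the identifiers of its neighbors. The \emph{type} of $x$ consists of its identifier and the set of records of all agents within distance $h$ of $x$. There are finitely many types. Two types are \emph{compatible} if they occur at adjacent agents of some labeled graph.

Index all coordinates and registers by identifiers. For each type, make the choices in Proposition~\ref{prop:nil}(b), and choose the simplex of actions, once and for all. The matrix~(\ref{game}) then depends only on the types of $x$ and $y$.

An action of $A_\Delta$ is a pair consisting of a type and a vertex of its simplex. Between compatible types the payoff is given by Eq.~(\ref{game}). Let $a$ be the largest absolute value of these entries. Between incompatible types the payoff is $-a\Delta^2$.

Now let $G$ be a stiff labeled graph. In $\omega^*$, let the links be even on $G$, and let each agent mix uniformly over the actions of its own type. The rewards of the options in use and the matrix $\bar M$ are those of Sec.~\ref{sec:zero}, and unused links earn zero.

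We claim that a type $t$ compatible with the types of all neighbors of $x$ must be the type of $x$. By compatibility, every $y\in\partial x$ has a neighbor carrying the identifier of $t$. These agents lie within distance two of $x$, so they are all the same agent $x'$. Thus $\partial x\subseteq\partial x'$, and stiffness gives $x'=x$.

The central record of $t$ appears in the type of any $y\in\partial x$, under the identifier of $x$. It is therefore the record of $x$, so $t$ lists the same neighbors as $x$. For each $y\in\partial x$, the records within distance $h-1$ of $y$ can be read off from either $t$ or the type of $y$, by following neighbor lists. By compatibility the two readings agree. Their union over $y\in\partial x$ is the full set of records of $t$, and also that of the type of $x$. This proves the claim.

An action of any other type is therefore penalized against at least one neighbor, whom $x$ meets with probability at least $\Delta^{-2}$. The meeting probabilities of $x$ sum to at most one, so the action earns at most $a-a\Delta^2\cdot\Delta^{-2}=0$. This is the property used in the proof of Theorem~\ref{thm:univ}.

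\end{document}
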